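# Limits of Compressed Feedback in Stochastic Distributed Nonconvex Optimization, and When a Single-Point Query Attains Them

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how many samples are needed to find an $\epsilon$-stationary point of a smooth nonconvex expected loss when every sample is compressed before it is used. The agent holding a sample may inspect its entire loss function and send any $b$-bit message. Suppose the noise is bounded by $\sigma$, the losses are $G$-Lipschitz ($G=\infty$ is allowed), the expected loss is $L$-smooth, and the initial gap is $\Delta$. In sufficiently high dimension $d$, the answer is, up to absolute constants,

$$\frac{d}{\min\{b,d\}}\cdot\frac{L\Delta}{\epsilon^4}\cdot\min\Big\{G^2,\ \frac{d\sigma^2L^2}{\epsilon^2}\Big\}.$$

When the second term of the last minimum is the smaller, one function value rounded to one bit is optimal per bit among all ways of processing a sample. The same proof gives the optimal rate under local differential privacy. It also shows that, for such losses, one-pass methods with polynomial memory need order $\epsilon^{-6}$ samples, while unrestricted methods need only order $\epsilon^{-4}$ up to a logarithm.

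## 1. Introduction

In networked learning and control, the agents that hold the data can often transmit only a few bits about each observation. A distributed method therefore makes two choices: what to compute from a sample, and how to compress the result.

For the first choice, gradients are usual, but they are useless for losses such as the classification error, whose expectation may nevertheless be smooth (Jin et al., 2018). Zeroth-order (ZO) methods use function values instead, and the cheapest of them takes one value per sample (Flaxman et al., 2005). Mhanna and Assaad (2023) obtained the rate $\mathcal O(T^{-1/3})$ for the squared gradient norm with such queries in a network. Residual feedback (Y. Zhang et al., 2022) reduces their variance. For the second choice, quantizers and sparsifiers are standard (Koloskova et al., 2019). Chen et al. (2025) combined single-point queries, momentum and compression, and reported the rate $\mathcal O(T^{-1/4})$.

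Lower bounds for stationarity have so far fixed the first choice. Carmon et al. (2020) and Arjevani et al. (2023) treat derivative oracles, and Huang et al. (2022) treat compressed gradient methods. Xia and Yuan (2026) prove the bound $\Omega(dG^2L\Delta/\epsilon^4)$ for value queries with sample reuse when $L\Delta\le G^2$. H. Zhang et al. (2026) prove a related bound on balls. For convex problems, information constraints were studied by Feldman et al. (2017), Mayekar and Tyagi (2020) and Acharya et al. (2021).

In this paper, both choices are left free. We ask whether the slow rates of compressed single-point methods come from the estimator, or whether every method with the same number of bits must suffer them. The contributions are as follows.

- We prove a lower bound for all adaptive protocols that extract limited information from each sample, even when the agent sees the whole sample function. To our knowledge, no earlier lower bound for nonconvex stationarity under compression with the full factor $L\Delta/\epsilon^2$ allows this access. The bound is matched up to absolute constants by a simple algorithm.
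- We locate the threshold $G^2\asymp d\sigma^2L^2/\epsilon^2$. Above it, a single-point query is an optimal one-bit summary of a sample. Below it, a quantized gradient is optimal.
- We obtain tight rates under local privacy, and a polynomial separation between one-pass learning with limited memory and unrestricted learning.

The main difficulty is that the usual hard instances build the hidden solution into each sample function, so an agent who sees one whole sample can simply announce it. In our instance, each sample contains exponentially many decoys of every hidden part.

Several ingredients are borrowed. The chain of stages follows Carmon et al. (2020), and its separation from a shared workspace is also used by Xia and Yuan (2026). Lemma 5 is a variant of the hide-and-seek argument of Shamir (2014). Lemma 4 follows the literature on distributed mean estimation (Braverman et al., 2016; Acharya et al., 2023). Pointer chasing under local privacy appears in Joseph et al. (2020), and our thinning rule is that of Matérn (1960). The algorithm is assembled from standard parts.

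*Notations:* Norms are Euclidean or operator norms. $I$, KL and TV denote mutual information, relative entropy (both in nats) and total variation distance. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. For a Markov kernel $Q$ and an input law $P$, the output law is $QP$.

## 2. Preliminaries and problem formulation

### 2.1 Problem Formulation

The agents hold independent samples $\xi_1,\dots,\xi_N$ from an unknown distribution $\mathcal D$. The loss $f$ is known, and the objective is

$$F(x)=\mathbb E_{\xi\sim\mathcal D}[f(x,\xi)],\qquad x\in\mathbb R^d .$$

**Assumption 1.** $|f(x,\xi)-F(x)|\le\sigma$ for all $x$ and $\xi$, and $|F(0)|\le\sigma$.

**Assumption 2.** Each $f(\cdot,\xi)$ is $G$-Lipschitz. If $G=\infty$, only measurability is required.

**Assumption 3.** $F$ is twice continuously differentiable, $\|\nabla^2F\|\le L$, and $F(0)-\inf F\le\Delta$.

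A point $\hat x$ is *$\epsilon$-stationary* if $\|\nabla F(\hat x)\|\le\epsilon$. Define

$$K=\frac{L\Delta}{\epsilon^2},\qquad V=\min\Big\{G^2,\frac{d\sigma^2L^2}{\epsilon^2}\Big\},\qquad \mathcal N(\kappa)=\frac{d}{\min\{\kappa,d\}}\cdot\frac{VL\Delta}{\epsilon^4}.$$

Throughout, we work in the regime

$$8\Delta\le\sigma,\qquad L\Delta\le G^2,\qquad K\ge1. \tag{1}$$

It implies $V\ge L\Delta$. For bounded losses, the first condition only costs a constant factor in $\sigma$. We call the losses *rough* if $G^2\ge d\sigma^2L^2/\epsilon^2$.

### 2.2 Zeroth-Order Optimization

Let $u$ be uniform on the unit sphere. Let $F_\gamma(x)$ and $f_\gamma(x,\xi)$ be the averages of $F$ and $f(\cdot,\xi)$ over the ball of radius $\gamma$ around $x$.

**Lemma 1** (Flaxman et al., 2005). $\nabla F_\gamma(x)=\frac d\gamma\mathbb E[F(x+\gamma u)u]$.

Assumption 3 also gives $\|\nabla F_\gamma-\nabla F\|\le L\gamma$.

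### 2.3 Compression Operators

**Definition 1.** A kernel $Q$ from samples to messages has *capacity at most $\kappa$* if $I(\xi;m)\le\kappa$ whenever $\xi$ has a finitely supported law and $m\sim Q(\cdot\mid\xi)$.

**Definition 2.** A *$\kappa$-protocol* draws a public random seed. For $t=1,\dots,N$, it selects a kernel $Q_t$ of capacity at most $\kappa$ from the seed and the earlier messages, and receives $m_t\sim Q_t(\cdot\mid\xi_t)$. Its output is a function of the seed and the messages.

**Remark 1.** A $b$-bit message has capacity at most $b\ln2$. The message may depend on all of $f(\cdot,\xi_t)$, and pooling or processing the messages is free. Definition 2 therefore covers $n$ agents running $T$ iterations, with $N=nT$, on any graph and with any momentum or gossip rule. The restriction is that each sample enters only through its own message.

## 3. Main results

Section 3.1 describes the algorithm. Section 3.2 introduces the hard distributions and the supporting lemmas, and Section 3.3 states the matching bounds.

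### 3.1 Algorithm Description

Let $\gamma=\epsilon/(50L)$. At a point $x$, we use an encoder $\phi(u,\xi)\in[-1,1]$ and a gain $\Lambda$.

- For rough losses, $\phi$ is the single-point value $f(x+\gamma u,\xi)/(3\sigma)$ clipped to $[-1,1]$, and $\Lambda=3\sigma d/\gamma$.
- Otherwise, let $z=\nabla f_\gamma(x,\xi)$, so that $\|z\|\le G$. Take $\phi=\|z\|\operatorname{sgn}\langle z,u\rangle/G$ and $\Lambda=G/\mathbb E|u_1|$, where $u_1$ is the first coordinate of $u$. This is the mechanism of Duchi et al. (2018).

In both cases $\Lambda^2\asymp dV$.

> **Algorithm 1.** Set $b'=\min\{b,d\}$, $n=\lceil4000\Lambda^2/(b'\epsilon^2)\rceil$, $T=\lceil40K\rceil$ and $x_0=0$. For $t=0,\dots,T-1$:
>
> 1. Take $n$ fresh samples $\xi_i$. From the public seed, draw independent uniform directions $u_{il}$ for $i\le n$ and $l\le b'$.
> 2. Agent $i$ broadcasts independent signs $\varsigma_{il}\in\{\pm1\}$ with means $\phi(u_{il},\xi_i)$, where $\phi$ is the encoder at $x_t$.
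> 3. All agents set $g_t=\frac{\Lambda}{nb'}\sum_{i,l}\varsigma_{il}u_{il}$ and $x_{t+1}=x_t-g_t/L$.
>
> Output a uniformly random one of $x_0,\dots,x_{T-1}$.

For rough losses and $b=1$, each sample is evaluated at exactly one point.

### 3.2 Supporting Lemmas

Fix an integer $M\ge1$ and real numbers $S,\Gamma$ with

$$4000M\le\Gamma^2\le S^2p,\qquad\text{where } q=\lfloor d/(2M)\rfloor,\quad p=d-Mq. \tag{2}$$

We assume that $q$ exceeds a large absolute constant. Write $x=(a_1,\dots,a_M,y)$, with *layers* $a_j\in\mathbb R^q$ and a *workspace* $y\in\mathbb R^p$.

Let $J=\lfloor e^{q/300}\rfloor$. Fix unit vectors $e_1,\dots,e_J\in\mathbb R^q$ with $|\langle e_\ell,e_{\ell'}\rangle|\le1/8$ for $\ell\ne\ell'$. They exist by Hoeffding's inequality for random sign vectors.

Let $\mathcal V=\{\pm p^{-1/2}\}^p$. Let $D$ be the number of points of $\mathcal V$ within distance $1/4$ of a given point of $\mathcal V$. This distance corresponds to Hamming radius $p/64$, so $D\le e^{0.081p}$.

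The hidden parameter is $\theta=(v_1,\ell_1,\dots,v_M,\ell_M)$. The *keys* $v_j\in\mathcal V$ and the *labels* $\ell_j\in\{1,\dots,J\}$ are independent and uniform. Put $\ell_0=1$.

A sample consists of the independent blocks in the following table, for all $j\le M$, $\ell\le J$ and $v\in\mathcal V$. Under $P_\theta$, every block has its null law except at the planted positions.

| Block | Null law | Planted position | Planted law |
|---|---|---|---|
| $\zeta_{j,\ell}\in\{\pm1\}^p$ | uniform | $\ell=\ell_{j-1}$ | independent coordinates, mean vector $\sqrt p\,v_j/\Gamma$ |
| $\eta_{j,v}\in\mathbb R^q$ | $0$ with probability $1-1/D$, otherwise uniform on $\{\pm e_1,\dots,\pm e_J\}$ | $v=v_j$ | equal to $e_{\ell_j}$ |
| $s_{j,\ell}\in\{\pm1\}$ | uniform | $\ell=\ell_j$ | equal to $+1$ |

Thus $\ell_{j-1}$ tells where a noisy copy of $v_j$ is stored, and $v_j$ tells where $\ell_j$ is stored.

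Let $P^j_\theta$ be the law in which only the planted blocks of layers $1,\dots,j-1$ and the block $\zeta_{j,\ell_{j-1}}$ are retained. It depends only on $(v_{\le j},\ell_{<j})$.

**Lemma 2** (Hard loss). There are absolute constants $c_1>0$ and $C_1,S_0\ge1$ with the following property. If $S\ge S_0$, there are smooth functions $h(\cdot,\xi)$ and $Y\ge0$, independent of $\theta$, with $Y(0)=0$, such that $H_\theta=\mathbb E_{P_\theta}h$ satisfies:

(a) $|h-Y|\le C_1(M+S)$, $\;|H_\theta-Y|\le C_1M$, $\;\|\nabla h\|\le C_1(\sqrt M+\Gamma)$, and $\|\nabla^2H_\theta\|\le C_1$.

(b) $\|\nabla H_\theta(x)\|\ge c_1$ unless $\|a_M-2e_{\ell_M}\|\le1/2$.

(c) For any $Z\ge M$, one can instead arrange that $Y\le3Z$, with (a) valid everywhere and (b) valid wherever $Y<2Z$.

**Lemma 3** (No look-ahead). Fix a kernel $Q$ of capacity at most $\kappa$, an index $j$, and $(v_{<j},\ell_{<j})$. There is a list $\mathcal L\subset\mathcal V$ with $|\mathcal L|\le\kappa e^{p/5}$ such that, for every $v_j\notin\mathcal L$,

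$$\mathbb E\,\mathrm{TV}(QP_\theta,QP^j_\theta)\le\delta_*:=4M\sqrt{1+\kappa}\;e^{-q/1000}.$$

The expectation is over $(\ell_j,v_{j+1},\dots,\ell_M)$.

**Lemma 4** (Cost of a key). Fix $(v_{<j},\ell_{<j})$ and let $v_j$ be uniform. Apply $\tau$ adaptively chosen kernels of capacity at most $\kappa$ to fresh samples from $P^j_\theta$. The resulting transcript $\Pi$ satisfies

$$I(v_j;\Pi)\le5\tau\min\{\kappa,p\}/\Gamma^2 .$$

**Proof.** See Appendix 6.2 for the proofs of Lemmas 2–4.

### 3.3 Sample Complexity

**Theorem 1.** Suppose that Assumptions 1–3 and (1) hold. Algorithm 1 uses at most $C\mathcal N(b)$ samples and $b$ bits per sample. With probability at least $2/3$, its output is $\epsilon$-stationary and satisfies $F(\hat x)\le F(0)+\Delta$.

**Proof.** See Appendix 6.3.

**Theorem 2.** There are absolute constants $c,C>0$ such that the following holds. Suppose that (1) holds, $\kappa>0$, and

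$$K\ge C,\qquad d\ge CK\ln\big((1+\kappa)\mathcal N(\kappa)\big). \tag{3}$$

(i) There is a loss $f$ such that every $\kappa$-protocol with $N\le c\mathcal N(\kappa)$ samples outputs an $\epsilon$-stationary point with probability at most $1/3$, for some $\mathcal D$ satisfying Assumptions 1–3.

(ii) The same is true with $|f|\le\sigma/2$ everywhere, if the output is also required to satisfy $F(\hat x)\le F(0)+\Delta$.

**Proof.** See Appendix 6.4.

**Remark 2.** Part (ii) lies within the bounded-value assumptions of Chen et al. (2025). Its extra requirement excludes the high plateau on which a bounded loss saturates. Algorithm 1 meets this requirement.

**Corollary 1.** Suppose that (1) holds, and that (3) holds with the stated $\kappa$. The minimax number of samples for success probability $2/3$ has the following order.

(a) With $b$ bits per sample ($\kappa=b\ln2$), it is $\mathcal N(b)$.

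(b) With $\alpha$-locally private messages and $\alpha\le1$ ($\kappa=2\alpha^2$), it is $dVL\Delta/(\alpha^2\epsilon^4)$. Here privacy means $Q(\cdot\mid\xi)\le e^\alpha Q(\cdot\mid\xi')$ for all $\xi,\xi'$.

**Corollary 2.** Let the losses be rough, and suppose that (1) and (3) hold with $\kappa=b\ln2$. A one-pass algorithm that keeps $b$ bits of memory between samples needs at least $c\,d\sigma^2L^3\Delta/\epsilon^6$ samples. Without a memory limit, $C\,d\sigma^2L^2\epsilon^{-4}\ln K$ samples suffice.

**Proof.** See Appendix 6.5 for both corollaries.

**Remark 3.** Condition (3) allows $b$ to be exponentially large in $d/K$. Throughout this range, increasing $b$ beyond $d$ gains at most a constant factor.

## 4. Examples

We illustrate the theorems with three cases, all under (1) and (3). No numerical experiments are reported.

*Rates in a network.* Take $N=nT$ and $b\le d$. Solving $N\asymp\mathcal N(b)$ for $\epsilon^2$ gives the optimal squared gradient norm

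$$\epsilon^2\asymp\min\Big\{\Big(\frac{dG^2L\Delta}{bnT}\Big)^{1/2},\ \ L\Big(\frac{d^2\sigma^2\Delta}{bnT}\Big)^{1/3}\Big\}.$$

The cube-root rate of single-point methods is therefore unavoidable for rough losses, whatever the agents compute. For losses that are not rough, the square-root rate is optimal.

*Richer estimators.* An agent might evaluate a rough loss at many points, or compute its gradient and Hessian, and then send $b\le d$ bits. Up to a constant factor, this is no better in the worst case than $b$ function values rounded to one bit each.

*Noisy values.* Suppose the oracle returns $f(x,\xi)+\varphi$, with $|f|\le\sigma/2$ and independent noise $\varphi\sim N(0,\sigma^2)$. This kernel has capacity at most $\frac12\ln\frac54$. Theorem 2(ii) thus applies to every method built on it, including momentum and residual feedback, even if the agents exchange real numbers.

## 5. Conclusion

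We determined the sample complexity of stochastic nonconvex optimization with arbitrary compressed feedback, up to absolute constants, under (1) and (3). For rough losses, one query and one bit per sample are optimal per bit. Our lower bound does not cover dimensions below (3), messages computed jointly from several raw samples, or agents who keep a sample and speak about it repeatedly. These cases remain open here.

## 6. Appendix

### 6.1 Useful Lemmas

We use two standard facts about information. First, if $X_1,\dots,X_k$ are independent, then

$$\sum_iI(X_i;m)\le I(X;m)\le\sum_iI(X_i;m\mid X_{-i}). \tag{4}$$

Second, if $v$ is uniform on $\mathcal V$ and $\mathcal L(\Pi)$ is a list of size at most $k<|\mathcal V|$, Fano's inequality gives

$$\mathbb P\big(v\in\mathcal L(\Pi)\big)\le\frac{I(v;\Pi)+\ln2}{\ln(|\mathcal V|/k)}. \tag{5}$$

**Lemma 5.** Let $P$ be a law on a finite set under which the sample has independent blocks, including $X_0,X_1,\dots,X_k$. For $1\le i\le k$, let $P_i'$ and $P_i''$ have densities $\rho_i(X_0)$ and $\rho_i(X_0)\nu_i(X_i)$ with respect to $P$. If $Q$ has capacity at most $\kappa$, then

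$$\sum_i\mathrm{TV}(QP'_i,QP''_i)^2\le\frac\kappa2\max_i\big(\mathbb E_P\rho_i^2\cdot\mathbb E_P\nu_i^2\big).$$

**Proof.** Let $\mu(\cdot\mid X_0,X_i)$ and $\mu(\cdot\mid X_0)$ be the conditional laws of the message under $P$. Independence gives $\mathbb E_P\nu_i=1$ and

$$QP_i''-QP_i'=\mathbb E_P\big[\rho_i\nu_i\,\big(\mu(\cdot\mid X_0,X_i)-\mu(\cdot\mid X_0)\big)\big].$$

By the Cauchy–Schwarz and Pinsker inequalities, the squared distance is at most $\frac12\mathbb E\rho_i^2\,\mathbb E\nu_i^2\,I(X_i;m\mid X_0)$. By (4), these conditional informations sum to at most $I(\xi;m)\le\kappa$. ∎

Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\chi'>0$ on $(0,1)$. Define

$$\vartheta_j=\tfrac\pi2\chi(4\|a_j\|-5),\qquad w_j=\cos^2\vartheta_j\prod_{i<j}\sin^2\vartheta_i .$$

**Lemma 6.** Along every line traversed at unit speed, $\sum_j(|w_j|+|\dot w_j|+|\ddot w_j|)\le C$.

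**Proof.** Each $\vartheta_j$ depends only on $a_j$, so $\sum_j(\dot\vartheta_j^2+|\ddot\vartheta_j|)\le C$. Define unit vectors by $z_{M+1}=1\in\mathbb R$ and $z_j=(\cos\vartheta_j,\ \sin\vartheta_j\,z_{j+1})$. Then $w_j$ is the square of the $j$-th entry of $z_1$. Differentiation gives

$$\|\dot z_j\|^2=\dot\vartheta_j^2+\sin^2\vartheta_j\|\dot z_{j+1}\|^2,$$

$$\|\ddot z_j\|\le|\ddot\vartheta_j|+\dot\vartheta_j^2+2|\dot\vartheta_j|\cos\vartheta_j\|\dot z_{j+1}\|+\sin\vartheta_j\|\ddot z_{j+1}\|.$$

The first relation yields $\|\dot z_j\|\le C$. Unrolling the second yields $\|\ddot z_1\|\le C+C\sum_j|\dot\vartheta_j|\sqrt{w_j}\le C$. The claim follows by differentiating the squared entries of $z_1$ and applying Cauchy–Schwarz. ∎

### 6.2 Proof of Lemmas 2–4

**1) The proof of Lemma 2**

*Building blocks.* Let $\varrho(r)=\int_0^r(1-\chi(t-2))\,dt$. In any dimension, define

$$\psi(z)=\varrho(\|z\|)\frac z{\|z\|},\qquad U(z)=\int_0^{\|z\|}\varrho(t)\,dt,\qquad R(z)=\int_0^{\|z\|}\chi(t-1)\,dt,$$

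$$B(z)=\chi\Big(1-\frac{\|z\|^2}{1.69}\Big),\qquad\beta(z)=\chi(2-2\|z\|).$$

These functions are smooth, and their first and second derivatives are bounded by absolute constants. We use the following properties.

- $\psi(z)=z$ for $\|z\|\le2$, and $2\le\|\psi(z)\|\le3$ otherwise. Also $\nabla U=\psi$, and the Jacobian of $\psi$ has norm at most $1$.
- $B(z)=0$ for $\|z\|\ge1.3$.
- $\beta(z)=1$ for $\|z\|\le1/2$, and $\beta(z)=0$ for $\|z\|\ge1$.

Let $\omega=\Gamma/(S\sqrt p)$, which is at most $1$ by (2). For $\|z\|\le3$, define

$$g(\zeta,z)=S\,\operatorname{Im}\prod_{l=1}^p(1+\mathrm i\,\omega\zeta_lz_l).$$

Every subproduct has modulus at most $e^{9/2}$. Hence $|g|\le CS$ and $\|\nabla_zg\|\le CS\omega\sqrt p=C\Gamma$. Since $g(\zeta,0)=0$, we also have $|g|\le C\Gamma$.

Under the null law, $g$ has mean zero. Under the planted law with key $v$, its mean is

$$k_v(z)=S\,\operatorname{Im}\prod_l(1+\mathrm i\,v_lz_l/S).$$

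Extend this polynomial to complex $z$ with $\|z\|\le4$. Since $\sum_l|v_lz_l|\le4$, its terms of degree at least three have total modulus at most $S(\sinh(4/S)-4/S)\le C/S^2$. By Cauchy's estimates, for $S\ge S_0$ and real $\|z\|\le3$,

$$\|\nabla k_v(z)-v\|\le1/64,\qquad|k_v(z)|+\|\nabla^2k_v(z)\|\le C. \tag{6}$$

Finally, we thin the blocks $\eta$. Put $\tilde\eta_{j,v}=\eta_{j,v}$ if $\eta_{j,v'}=0$ for every $v'\ne v$ with $\|v'-v\|\le1/4$. Otherwise put $\tilde\eta_{j,v}=0$. By symmetry, $\mathbb E\tilde\eta_{j,v}=0$ for $v\neq v_j$. At the planted position,

$$\mathbb E\tilde\eta_{j,v_j}=\varpi e_{\ell_j},\qquad\varpi=(1-1/D)^{D-1}\in[1/3,1].$$

*The loss.* Put $a_0=2e_1$. With absolute constants $A\ge1$ and $\delta_1,\delta_2\in(0,1/2]$ chosen below, define

$$Y(x)=\sum_jR(a_j)+\delta_1U(y),$$

$$\Theta_j=\sum_\ell\beta(a_{j-1}-2e_\ell)\,g(\zeta_{j,\ell},\psi(y))+\delta_2\sum_{v}\beta(8(y-v))\,\langle\tilde\eta_{j,v},\psi(a_j)\rangle,$$

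$$h(x,\xi)=Y(x)-A\sum_{j,\ell}s_{j,\ell}B(a_j-2e_\ell)-\delta_1\sum_jw_j\Theta_j .$$

All decoys have mean zero, so

$$H_\theta=Y-A\sum_jB(a_j-2e_{\ell_j})-\delta_1\sum_jw_j\bar\Theta_j,$$

$$\bar\Theta_j=\beta(a_{j-1}-2e_{\ell_{j-1}})\,k_{v_j}(\psi(y))+\delta_2\varpi\,\beta(8(y-v_j))\,\langle e_{\ell_j},\psi(a_j)\rangle .$$

*Proof of (a).* The centers $2e_\ell$ are at distance at least $\sqrt7>2.6$ from each other. The points $v$ that survive thinning are more than $1/4$ apart. Thus, for each $j$, every sum over $\ell$ or $v$ has at most one nonzero term at any point.

It follows that $|\Theta_j|\le C\min\{S,\Gamma\}$ and $\|\nabla\Theta_j\|\le C\Gamma$. By (6), $\bar\Theta_j$ and its first two derivatives are bounded by $C$. Lemma 6 transfers these bounds to $\sum_jw_j\Theta_j$ and $\sum_jw_j\bar\Theta_j$. Each remaining term depends on a single layer or on $y$. These terms contribute at most $C\sqrt M$ to the gradient and $C$ to the Hessian, and the terms involving $B$ contribute at most $AM$ to the value. This proves (a).

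*A bound for one layer.* For a unit vector $e$, let $E(a)=R(a)-AB(a-2e)$. Choose $A$ so that $A\|\nabla B(z)\|\ge2$ for $1/2\le\|z\|\le1.2$, and put $c_0=\chi(1/4)/30$. We claim that, whenever $\|a-2e\|>1/2$,

$$\|\nabla E(a)\|\ge c_0\quad\text{if }\|a\|\ge5/4, \tag{7}$$

$$\|\nabla E(a)-\delta e\|\ge\delta/30\quad\text{if }\|a\|<5/4\text{ and }0\le\delta\le1/2. \tag{8}$$

If $\|a-2e\|\le1.2$, then $\|\nabla E\|\ge1$ and both claims hold. Otherwise, write $\hat a=a/\|a\|$. For some $\mu\ge0$,

$$\nabla E(a)-\delta e=\chi(\|a\|-1)\,\hat a+\mu(a-2e)-\delta e .$$

There are three cases.

- If $\|a\|\le1$, the first term vanishes, and the inner product with $-e$ is at least $\delta$.
- If $\|a\|>3$ and $\delta=0$, the inner product with $\hat a$ is at least $1$.
- If $1<\|a\|\le3$, then $\|a\|\,\|\hat a-e\|\ge1.2-\big|\|a\|-2\big|\ge0.2$, so $\|\hat a-e\|\ge1/15$. The vector has the form $t_1\hat a-t_2e$ with $t_1\ge\chi(\|a\|-1)$ and $t_2\ge\delta$. Its norm is at least $\frac12\max\{t_1,t_2\}\|\hat a-e\|\ge\max\{t_1,t_2\}/30$.

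This proves (7) and (8).

*Proof of (b).* Let $j$ be the first index with $\|a_j-2e_{\ell_j}\|>1/2$.

Suppose first that $\|a_j\|\ge5/4$. The gradient of $\sum_iw_i\bar\Theta_i$ is bounded by an absolute constant that does not depend on $\delta_1$ or $\delta_2$. For small $\delta_1$, (7) therefore gives $\|\nabla_{a_j}H_\theta\|\ge c_0/2$.

Suppose now that $\|a_j\|<5/4$. All earlier layers have norm at least $3/2$, so $w_j=1$ and all other weights vanish. This remains true under small changes of $(a_j,y)$. Moreover, $\beta(a_{j-1}-2e_{\ell_{j-1}})=1$ and $\psi(a_j)=a_j$. Choose $\delta_2$ so that the second term of $\bar\Theta_j$ has $y$-gradient of norm at most $1/64$. Then (6) gives

$$\|\nabla_yH_\theta\|\ge\delta_1\big(\min\{\|y-v_j\|,1\}-1/32\big).$$

If $\|y-v_j\|>1/16$, this is at least $\delta_1/32$. Otherwise $\beta(8(y-v_j))=1$, and

$$\nabla_{a_j}H_\theta=\nabla E(a_j)-\delta_1\delta_2\varpi\,e_{\ell_j},$$

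where $E$ is taken with $e=e_{\ell_j}$. By (8), this has norm at least $\delta_1\delta_2/90$. This proves (b).

*Proof of (c).* Replace $Y$ by $Z\varrho(Y/Z)$. The new function takes values in $[0,3Z]$ and has a gradient no larger than that of $Y$. Its Hessian is bounded by $C+C\|\nabla Y\|^2/Z\le C$, because $\|\nabla Y\|^2\le CM$. Near every point where it is smaller than $2Z$, it coincides with the original $Y$. ∎

**2) The proof of Lemma 3**

We pass from $P_\theta$ to $P^j_\theta$ by resetting planted blocks to their null laws in the order

$$\eta_{j,v_j};\quad(s_{j,\ell_j},\zeta_{j+1,\ell_j});\quad\eta_{j+1,v_{j+1}};\quad\dots;\quad\eta_{M,v_M};\quad s_{M,\ell_M}.$$

The order matters. After each step except the first, the law no longer depends on the position of the block just reset.

Relative to the null law, the densities of the planted blocks have the following second moments: $2$ for $s$, $2JD$ for $\eta$, and $(1+\Gamma^{-2})^p\le e^{p/\Gamma^2}$ for $\zeta$. By (2) and $q\ge d/(4M)$, we have $p/\Gamma^2\le q/1000$. Also $q\le p$.

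*The first step.* Fix all parameters except $v_j$. Let $P$ be the law with both $\eta_{j,v_j}$ and $\zeta_{j,\ell_{j-1}}$ reset, which does not depend on $v_j$. Apply Lemma 5 with $X_0=\zeta_{j,\ell_{j-1}}$ and the blocks $(\eta_{j,v})_{v\in\mathcal V}$. The squared distances caused by this step, summed over all values of $v_j$, total at most

$$\kappa JD\,e^{p/\Gamma^2}\le\kappa e^{p/10}.$$

Let $t_v$ be the distance when $v_j=v$, averaged over $(\ell_j,v_{j+1},\dots,\ell_M)$. Jensen's inequality gives $\sum_vt_v^2\le\kappa e^{p/10}$. Define

$$\mathcal L=\{v:t_v>e^{-p/20}\}.$$

Then $|\mathcal L|\le\kappa e^{p/5}$.

*Steps at position $\ell_i$, for $i\ge j$.* Fix all parameters except $\ell_i$. Apply Lemma 5 with $\rho\equiv1$ to the $J$ blocks $(s_{i,\ell},\zeta_{i+1,\ell})$, omitting $\zeta$ if $i=M$. The average distance over $\ell_i$ is at most

$$\big(\kappa e^{p/\Gamma^2}/J\big)^{1/2}\le\sqrt{2\kappa}\,e^{-q/1000}.$$

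*Steps at position $v_i$, for $i>j$.* Fix all parameters except $v_i$. Apply Lemma 5 with $\rho\equiv1$ to the $2^p$ blocks $\eta_{i,v}$. The average distance over $v_i$ is at most $(\kappa JD2^{-p})^{1/2}\le\sqrt\kappa\,e^{-p/4}$.

For $v_j\notin\mathcal L$, the triangle inequality bounds the total by

$$e^{-p/20}+M\sqrt{2\kappa}\,e^{-q/1000}+M\sqrt\kappa\,e^{-p/4}\le\delta_* .\qquad∎$$

**3) The proof of Lemma 4**

Write $v=v_j$ and $\zeta=\zeta_{j,\ell_{j-1}}$. Let $v^l$ be $v$ with its $l$-th coordinate negated, and let $\mathbb P_v$ be the law of $\Pi$ given $v$. By (4) and the convexity of KL,

$$I(v;\Pi)\le\frac12\,\mathbb E_v\sum_l\mathrm{KL}(\mathbb P_v\|\mathbb P_{v^l}). \tag{9}$$

Fix $v$ and a history, and consider the next message $m$. Let $\mu=\mathbb E\zeta_l=\pm1/\Gamma$. Negating $v_l$ multiplies the sample density by

$$\frac{1-\mu\zeta_l}{1+\mu\zeta_l}=1-\frac{2\mu(\zeta_l-\mu)}{1-\mu^2}.$$

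It therefore multiplies the message density by $1+r_l$, where

$$r_l=-\frac{2\mu}{1-\mu^2}\big(\mathbb E[\zeta_l\mid m]-\mu\big)\ge-\frac12,\qquad\mathbb Er_l=0 .$$

For $r\ge-1/2$ we have $-\ln(1+r)\le-r+r^2$. Together with Pinsker's inequality, this bounds the divergence of this message by

$$\mathbb Er_l^2\le10\,\Gamma^{-2}I(\zeta_l;m).$$

By (4), $\sum_lI(\zeta_l;m)\le I(\zeta;m)\le\min\{\kappa,p\}$. Apply the chain rule over the $\tau$ messages and substitute into (9). ∎

### 6.3 Proof of Theorem 1

Call $x$ *good* if $F(x)\le F(0)+\Delta$. At a good point, $\|\nabla F(x)\|\le2\sqrt{L\Delta}$. Hence $|F(x+\gamma u)-F(0)|\le2\Delta$ and $|f(x+\gamma u,\xi)|\le3\sigma$, so no clipping occurs. The single-point encoder therefore satisfies $\Lambda\mathbb E[\phi u]=\nabla F_\gamma(x)$ by Lemma 1. The other encoder satisfies the same identity by rotational symmetry.

For every $\xi$, we have $\|\mathbb E_u[\phi u]\|^2\le1/d$, since $|\phi|\le1$ and $\mathbb E[uu^\top]=\mathbf I/d$. Conditioning on $\xi_i$ gives

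$$\mathbb E\Big\|\frac\Lambda{b'}\sum_l\varsigma_{il}u_{il}\Big\|^2\le\Lambda^2\Big(\frac1{b'}+\frac1d\Big)\le\frac{2\Lambda^2}{b'}.$$

Let $r_t=\|g_t-\nabla F(x_t)\|^2$. If $x_t$ is good, then

$$\mathbb E[r_t\mid\text{past}]\le L^2\gamma^2+\frac{2\Lambda^2}{nb'}\le\frac{\epsilon^2}{1000}.$$

Smoothness gives

$$F(x_{t+1})\le F(x_t)-\frac{\|\nabla F(x_t)\|^2}{2L}+\frac{r_t}{2L}. \tag{10}$$

Let $\Sigma$ be the sum of $r_t$ over those $t<T$ that precede the first iterate that is not good. Then $\mathbb E\Sigma\le0.041L\Delta$, so $\Sigma\le2L\Delta$ with probability at least $0.97$.

On this event, induction using (10) shows that all iterates are good and that $\sum_{t<T}\|\nabla F(x_t)\|^2\le4L\Delta$. At most a fraction $4K/T\le0.1$ of the iterates can then fail to be $\epsilon$-stationary. The success probability is thus at least $0.87$. Finally, $nT\le C\mathcal N(b)$, because $\Lambda^2\asymp dV$ and $V\ge\epsilon^2$. ∎

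### 6.4 Proof of Theorem 2

**(i) Scaling.** Let $f(x,\xi)=\lambda h(x/r,\xi)$ and $\mathcal D=P_\theta$, where

$$r=\frac{2C_1\epsilon}{c_1L},\qquad\lambda=\frac{2\epsilon r}{c_1},\qquad M=\lfloor c_2K\rfloor,$$

$$S=\frac{\sigma}{32C_1\lambda},\qquad\Gamma=\min\Big\{\frac{Gr}{2C_1\lambda},\ S\sqrt p\Big\}.$$

Since $d/2\le p\le d$, we have $\Gamma^2\asymp V/\epsilon^2\ge K$. Also $S\ge cK$. Choose the absolute constant $c_2$ so small that (2) holds and $\lambda C_1M\le\Delta/4$. For a large enough constant in (3), we have $M\ge1$, $S\ge S_0$, and $q$ as large as required.

Lemma 2(a) now gives

$$|f-F|\le\frac\Delta2+\frac\sigma{32},\qquad|F(0)|\le\frac\Delta4,\qquad\|\nabla f\|\le G,$$

$$\|\nabla^2F\|\le L,\qquad F(0)-\inf F\le\frac\Delta2 .$$

Thus Assumptions 1–3 hold for every $\theta$. By Lemma 2(b), the last layer of $\hat x/r$ lies within distance $1/2$ of $2e_{\ell_M}$ whenever $\hat x$ is $\epsilon$-stationary. Such an output determines $\ell_M$.

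For the bounded version, use Lemma 2(c) with $Z=\Delta/\lambda$. Then $|f|\le3\Delta+\Delta/4+\sigma/32\le\sigma/2$. The requirement $F(\hat x)\le F(0)+\Delta$ forces $Y(\hat x/r)\le1.5Z$, so a successful output again determines $\ell_M$.

It remains to bound the probability of guessing $\ell_M$ when $\theta$ is uniform. Set

$$\tau=\Big\lfloor\frac{p\Gamma^2}{200\min\{\kappa,p\}}\Big\rfloor .$$

Then $M\tau\asymp\mathcal N(\kappa)$, so it suffices to treat $N\le M\tau/2$. Condition (3) ensures

$$\tau\kappa\le e^{p/20},\qquad N\delta_*+1/J\le1/10 .$$

Fix the public seed. After step $N$, extend the protocol with constant messages.

**(ii) An auxiliary run.** We run the protocol in stages $j=1,\dots,M$. Before each message of stage $j$, form the list $\mathcal L$ of Lemma 3 for the kernel about to be used.

- If $v_j\in\mathcal L$, or if the stage already contains $\tau$ messages, the stage ends. The next stage begins at once, with the same kernel.
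- Otherwise, the message is generated from a fresh sample with law $P^j_\theta$.

After stage $M$ ends, the samples have law $P_\theta$.

Until stage $j$ has ended, the run depends on $\theta$ only through $(v_{\le j},\ell_{<j})$. This includes the stopping decisions, because the lists average over the later parameters. Consequently, given that a message is generated in stage $j$, and given the history and $(v_{\le j},\ell_{<j})$, the later parameters are still independent and uniform.

Couple the true and auxiliary runs, using a maximal coupling for each message while their histories agree. The probability of a disagreement in the first $N$ steps is at most the sum of the one-step total variation distances, averaged over the auxiliary run. By Lemma 3, this is at most $N\delta_*$.

**(iii) Most stages are long.** Condition on the history at the start of stage $j$ and on $(v_{<j},\ell_{<j})$. The key $v_j$ is then uniform. Continue the protocol for $\tau$ messages with samples from $P^j_\theta$, ignoring the stopping rule, and call the transcript $\Pi$. Lemma 4 gives $I(v_j;\Pi)\le p/40$.

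The union of the $\tau$ lists met along $\Pi$ is a function of $\Pi$. It has at most $\tau\kappa e^{p/5}\le e^{p/4}$ elements. The stage contains fewer than $\tau$ messages only if $v_j$ belongs to this union. By (5), the probability of this is at most

$$\frac{p/40+\ln2}{p(\ln2-1/4)}\le\frac1{10}.$$

The expected number of short stages is therefore at most $M/10$. By Markov's inequality, with probability at least $4/5$ more than $M/2$ stages contain $\tau$ messages. In that case, all of the first $N$ messages are generated before stage $M$ ends.

**(iv) The final guess.** Consider the event that the first $N$ auxiliary messages are all generated before stage $M$ ends. This event, and the messages on it, are independent of $\ell_M$. The auxiliary run thus guesses $\ell_M$ with probability at most $1/5+1/J$. The true run does so with probability at most

$$\frac15+\frac1J+N\delta_*<\frac13 .$$

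Averaging over the seed gives the same bound for the original protocol. Hence it holds for at least one $\theta$. ∎

### 6.5 Proof of Corollaries 1–2

**Corollary 1.** Part (a) follows from Theorems 1 and 2, because $\mathcal N(b\ln2)\asymp\mathcal N(b)$.

For part (b), let $Q$ be $\alpha$-locally private. The symmetrized KL divergence between any two of its output laws is at most $\alpha(e^\alpha-1)\le2\alpha^2$. Its capacity is therefore at most $2\alpha^2$, and Theorem 2 gives the lower bound.

For the upper bound, run Algorithm 1 with $b=1$, with $\phi$ multiplied by $\tanh(\alpha/2)$ and $\Lambda$ divided by the same factor. Each sign is then $\alpha$-locally private. The proof of Theorem 1 applies with $\Lambda^2\asymp dV/\alpha^2$. ∎

**Corollary 2.** The successive memory states form a protocol with $b$-bit messages. Since $\mathcal N(\kappa)\ge VL\Delta/\epsilon^4$, Theorem 2 gives the lower bound.

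For the upper bound, let $\Phi(x)=F(x)+\epsilon\|x\|/4$. It has a minimizer $x^*$ with $\|x^*\|\le4\Delta/\epsilon$ and $\|\nabla F(x^*)\|\le\epsilon/4$. The ball of radius $4\Delta/\epsilon$ has an $\epsilon/(16L)$-net with at most $(1+128K)^d$ points. By smoothness, one net point satisfies $\Phi\le\Phi(x^*)+\epsilon^2/(16L)$.

By Hoeffding's inequality, $Cd\sigma^2L^2\epsilon^{-4}\ln K$ samples estimate $F$ on the whole net to accuracy $\epsilon^2/(32L)$, with probability at least $2/3$. The net point $\hat x$ that minimizes the estimated $\Phi$ then satisfies

$$\Phi(\hat x)\le\Phi(x^*)+\frac{\epsilon^2}{8L}.$$

If $\|\nabla F(\hat x)\|>\epsilon$, a step of length $3\epsilon/(4L)$ along $-\nabla F(\hat x)$ would decrease $\Phi$ by at least $9\epsilon^2/(32L)$. This contradicts the last display, so $\hat x$ is $\epsilon$-stationary. ∎
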